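# Stretching and Folding Make a Recurrence Inherently Serial

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear recurrences are widely expected to require step-by-step evaluation. The usual evidence is that some recurrences can be engineered to simulate a computer, which says nothing about a given one. We prove that every analytic recurrence whose inputs can stretch and fold its state, in a precise local sense, is $\mathsf P$-complete to predict, even to constant accuracy. For a generic one-neuron recurrence this criterion is exact: if either ingredient is missing, prediction can be parallelized. For tanh networks with nonzero weights, outside one explicit family of sign patterns, prediction is $\mathsf P$-complete when gradients can explode and parallel when they cannot. The criterion also covers the driven logistic map, the driven Hénon map, and a simulated pendulum with arbitrarily weak torque.

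## 1 Introduction

A linear recurrence can be evaluated by a parallel scan. Liu et al. (2025) argue that many processes of interest to machine learning allow no such shortcut. As a rule of thumb, they propose that a computation shaped like a chain is probably inherently serial. Their discussion covers physical simulation, reinforcement learning and RNNs. Diaz Chao et al. (2026) then take the $\mathsf P$-completeness of most state-prediction problems as a premise.

These claims rest on systems built to compute, such as billiard-ball circuits and networks with hand-set weights. A practitioner is instead handed a particular system, and wants to know whether that system can be fast-forwarded.

Consider three recurrences with one real state $x$ and one real input $a$ per step:

$$x\mapsto 2\tanh x+a,\qquad x\mapsto \sin x+a,\qquad x\mapsto 1.01\sin x+a .$$

They have the same computational graph. The first can stretch an interval but cannot fold it. The second can fold an interval but cannot stretch it. We show that both are parallel. The third can do both, and we show that it is $\mathsf P$-complete.

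> **The stretch-and-fold criterion.** If the inputs of a recurrence can stretch its state and fold it back, then predicting the recurrence is as serial as any polynomial-time computation.

The criterion has three useful features.

- **It applies to the system as given.** The dimension, activation and weights are fixed. The reduction chooses only the initial state and the inputs.
- **It is common.** It holds with probability tending to one for a wide random tanh network with gain above one.
- **It is sharp.** For the scalar recurrences and tanh networks classified below, every remaining case has a parallel algorithm.

**Contributions.** We (i) prove the criterion, (ii) classify generic one-neuron recurrences, with hardness holding even for a finite vocabulary of inputs, (iii) classify tanh networks with mixed signs, and (iv) derive $\mathsf P$-completeness from homoclinic tangencies, a standard source of chaos.

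## 2 Recurrences from the Serial Perspective

We define the prediction problem (Section 2.1), state the criterion (Section 2.2), and discuss its implications and antecedents (Sections 2.3 and 2.4). Proofs are in the appendices.

### 2.1 Complexity Framework for Prediction

Following Liu et al. (2025), a problem is *parallel* if it lies in uniform $\mathsf{TC}=\mathsf{NC}$, that is, polynomial size and polylogarithmic depth. Otherwise it is *inherently serial*. Every $\mathsf P$-complete problem is inherently serial if $\mathsf{TC}\ne\mathsf P$.

A **recurrence** is a rule $x_{t+1}=F(x_t,a_t)$, with $F$ real-analytic near $K\times A$. The state set $K\subset\mathbb R^d$ and the input set $A$ are rational boxes, and a state coordinate may be an angle. For a finite word $w$ of inputs, $F_w$ denotes the composed map on states.

A real number is **effective** if it can be computed to $n$ bits in $\mathsf{TC}$ from $1^n$. A function is effective if it and each of its partial derivatives can be evaluated in this way on the relevant compact sets. Rational polynomials, $\sin$, $\tanh$ and GELU are effective. All recurrences below are assumed effective.

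**Definition 2.1.** An instance of the **prediction problem** for $F$ consists of $x_0,a_0,\dots,a_{T-1}$ in binary, and $1^n$. The trajectory is promised to stay in $K$. The task is to output $x_T$ to within $2^{-n}$.

We call $F$ **parallel** if this problem is in $\mathsf{TC}$. We call $F$ **$\mathsf P$-complete** if there are a fixed affine function $\ell$ and a $\mathsf{TC}$ reduction from the Circuit Value Problem (CVP) to prediction instances, such that $\ell(x_T)\ge1$ for true circuits and $\ell(x_T)\le-1$ for false ones.

Prediction always takes polynomial time, since it suffices to run the recurrence with $O(T+n)$ bits. Our algorithms reach any requested accuracy, while our hardness results apply already at constant accuracy.

### 2.2 Which recurrences are inherently serial?

A **loop** at a state $p$ is a word with effective entries that takes $p$ to itself, using only interior states and inputs.

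**Definition 2.2.** A recurrence **stretches and folds** if there are an effective state $p$ and loops $u,w$ at $p$ such that $S=F_u$ and $G=F_w$ satisfy the following.

- **(S) Stretch.** $DS(p)$ has a real eigenvalue $\lambda$ with $|\lambda|>1$. On a complementary invariant hyperplane $H$, it has operator norm at most $1/|\lambda|$ for some norm on $H$.
- **(F) Fold.** Let $\psi$ regularly parametrize the local unstable curve of $S$, with $\psi(0)=p$. Let $\phi=0$ be a regular equation for the local stable manifold. Then $\phi(G(\psi(s)))=\kappa s^2+O(s^3)$ with $\kappa\ne0$.
- **(C) Control.** The derivative of $F_u(p)$ with respect to some input coordinate of $u$ lies outside $H$.

For $d=1$, conditions (S) and (F) say only that $|S'(p)|>1$, $G'(p)=0$ and $G''(p)\ne0$.

**Theorem 2.3.** *Every recurrence that stretches and folds is $\mathsf P$-complete.*

The difficulty is smoothness. A piecewise-linear map can read one digit of its state and leave the others intact. A smooth fold mixes all the digits, in a way that depends on the unknown outcome of the computation. We cancel this damage in advance, for all possible digits at once, using polynomially many tiny inputs.

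| Recurrence | Prediction |
|---|---|
| One tanh neuron, any weight | Parallel |
| One GELU neuron, weight 1 | $\mathsf P$-complete |
| Tanh network, bounded gradients | Parallel |
| Tanh network, mixed signs, exploding gradients | $\mathsf P$-complete |
| Driven logistic map, Hénon map, pendulum | $\mathsf P$-complete |

*Table 1: Summary of Sections 3 and 4.*

### 2.3 Implications of the Criterion

Assume $\mathsf{TC}\neq\mathsf P$ in this subsection.

**For model designers.** In the networks of Theorem 3.2, serial power and exploding gradients are inseparable. At fixed width, a weight constraint that bounds all gradients also makes the network parallel.

**For builders of world models.** No uniform $\mathsf{TC}$ model predicts even a pendulum correctly under all torque sequences. This includes one forward pass of a fixed-depth Transformer under the assumptions of Merrill & Sabharwal (2023). For non-uniform weights, the same follows from $\mathsf P\not\subseteq\mathsf{TC}/\mathrm{poly}$.

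**For benchmark designers.** A chain-shaped graph does not certify that a task is serial, even when the steps are nonlinear and sensitivity is exponential. Definition 2.2 supplies a finite certificate.

### 2.4 Related Works

Systems designed to compute include billiards (Fredkin & Toffoli, 1982; Miranda & Ramos, 2025), low-dimensional maps (Moore, 1990), and neural networks (Siegelmann & Sontag, 1995). Hardness is also known for some particular systems, such as Rule 110 (Neary & Woods, 2006) and charged particles (Reif & Tate, 1993). A recent preprint (arXiv:2612.22767) treats PSPACE-hardness of the three-body problem. We know of no earlier $\mathsf P$-completeness criterion for open sets of smooth recurrences.

Kung (1976) showed that nonlinear rational recurrences need linear depth when evaluated exactly by arithmetic operations. That bound does not concern bit complexity. It applies to $x\mapsto x^2-2$, whose bounded orbits have a closed form computable in parallel. Lim et al. (2024) parallelize RNNs by Newton's method, and Gonzalez et al. (2025) relate the conditioning of that approach to Lyapunov exponents. Our algorithms use the same Newton step. Our hardness results concern all parallel algorithms.

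Two further ideas are borrowed. Storing a circuit in the digits of one number follows Karloff & Ruzzo (1989). Rescaling a tangency to a quadratic map is classical (Palis & Takens, 1993). The main new step is the hardness of the driven quadratic map itself (Appendix C).

## 3 Serial Recurrences

### 3.1 One Neuron

Let $F(x,a)=f(x)+a$ on an interval $K$, where the interior of $A$ contains $K-f(K)$.

**Theorem 3.1.** *Assume that every zero of $f'$ in $K$ is interior and simple.*

*(a) If $f'$ has no zero, or if $|f'|\le1$ on $K$, then $F$ is parallel.*

*(b) Otherwise $F$ is $\mathsf P$-complete. Hardness persists with a fixed initial state and inputs drawn from a fixed finite set of effective numbers.*

For example, $\mathrm{GELU}'$ has one simple zero and reaches about $1.13$. So (b) applies to $x\mapsto \mathrm{GELU}(x)+a$ on $[-2,2]$.

**What follows from this?** One GELU neuron with a finite embedding table already solves a $\mathsf P$-complete promise problem on strings of tokens.

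### 3.2 Recurrent Networks

Let $F(x,a)=W\tanh(x)+a$, where $W$ is a rational $d\times d$ matrix with no zero entry. Say that **gradients can explode** if the products $WD_k\cdots WD_1$ are unbounded, as the $D_i$ range over diagonal matrices with entries in $[0,1]$. Up to taking limits, these products are the Jacobians $\partial x_k/\partial x_0$.

Say that $W$ has **mixed signs** unless $\operatorname{sign}W_{ij}=\sigma s_is_j$ for some $\sigma,s_1,\dots,s_d\in\{\pm1\}$. This excludes only $2^d$ of the $2^{d^2}$ sign patterns.

**Theorem 3.2.** *Let $W$ have mixed signs. If gradients can explode, then $F$ is $\mathsf P$-complete for all sufficiently large boxes $K,A$. Otherwise $F$ is parallel.*

The sign condition cannot simply be dropped, as the case $d=1$ shows.

**Random networks are serial.** Give $W$ independent Gaussian entries of mean zero and variance $g^2/d$, with $g>1$. By the circular law (Bai, 1997), its spectral radius exceeds one with probability tending to one as $d\to\infty$. Its signs are also mixed with probability tending to one. Every sufficiently fine rational rounding of such a matrix then defines a $\mathsf P$-complete recurrence.

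**What follows from this?** Serial computation needs no special weights. It is present at initialization.

### 3.3 Chaotic Maps and Mechanics

**The driven logistic map is $\mathsf P$-complete.** Let $F(x,r)=rx(1-x)$ with $K=[0,1]$ and $A=[2,4]$. Take $p=7/10$. The loop $u=(10/3)$ has multiplier $-4/3$, and the loop $w=(50/21,\,14/5)$ passes through the turning point $1/2$. Since $\partial_rF\ne0$ at $p$, Theorem 2.3 applies.

In other systems, loops can be built from a familiar bifurcation. A fixed point is *linearly controllable* if the state after $d$ steps has surjective derivative with respect to those $d$ inputs.

**Theorem 3.3.** *Let the maps $F(\cdot,a)$ be local diffeomorphisms. Let $p$ be a linearly controllable fixed point of $S=F(\cdot,a_*)$ satisfying (S), with $a_*$ effective. Suppose that some word carries an arc of the local unstable curve to an arc with a quadratic tangency to the local stable manifold. Suppose also that all states and inputs involved are interior. Then $F$ is $\mathsf P$-complete.*

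**Corollary 3.4.** *The following are $\mathsf P$-complete, for sufficiently large $K$.*

*(a) The Hénon map $(x,y)\mapsto(a-x^2+0.3y,\ x)$ with inputs $a\in[1.39,1.40]$.*

*(b) The pendulum simulator $\omega'=\omega+(\sin\theta+a)/m$, $\theta'=\theta+\omega'/m$ with torques $|a|\le\tau$. This holds for every rational $\tau>0$ and every integer $m$ that is sufficiently large in terms of $\tau$.*

**What follows from this?** Take $\ell(x_T)$ as a terminal reward. Evaluating an open-loop policy is then $\mathsf P$-complete in a basic control environment.

## 4 Stretching alone, or folding alone, is not serial

The parallel halves of Theorems 3.1 and 3.2 come from two algorithms.

**Proposition 4.1.** *Suppose that $F$ extends to $\mathbb R^d\times A$ with a Lipschitz Jacobian $\partial_xF$, both computable in $\mathsf{TC}$. If all finite products of values of $\partial_xF$ are uniformly bounded, then $F$ is parallel.*

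**Proposition 4.2.** *If $f'$ has no zero on the interval $K$, then $x\mapsto f(x)+a$ is parallel.*

Proposition 4.2 allows exponential sensitivity to the initial state. It works because trajectories cannot cross. As a result, polynomially many reference trajectories approximate all the others, uniformly in time.

## A Limitations

The systems in our theorems are typical, but the input sequences are worst-case. We prove nothing about random inputs. Constant input is also not covered, so the complexity of the undriven logistic map remains open.

Hardness concerns the exact recurrence, or a simulation with polynomially many bits. Growing precision is necessary in fixed dimension, because a recurrence with $O(\log T)$ bits of state can be parallelized by composing lookup tables.

Our reductions have a large polynomial overhead, so they do not exclude modest parallel speedups. We leave unclassified the functions $f$ whose turning points are all degenerate, matrices with zero entries, and the excluded sign patterns for $d\ge2$.

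## B The Parallel Cases

### B.1 Standard tools

Arithmetic, iterated matrix products, linear systems and elementary functions on compact domains can be computed to polynomially many bits in $\mathsf{TC}$ (Csanky, 1976; Reif, 1986; Greenlaw et al., 1995).

Newton's method reaches $n$ bits in $O(\log n)$ rounds from a fixed good guess. Hence a nondegenerate solution of a fixed system of effective equations is effective. So is an isolated zero of an effective analytic function of one variable, since it is a simple zero of some derivative.

Given a guess $(y_t)$ for a trajectory $(x_t)$, a **Newton step** solves

$$y'_{t+1}=F(y_t,a_t)+\partial_xF(y_t,a_t)\,(y'_t-y_t),$$

with $y'=x$ at the initial time. This is a linear recurrence, so it can be solved in $\mathsf{TC}$. If the Jacobians are invertible, we may prescribe the final value instead. The errors $e=y-x$ and $e'=y'-x$ satisfy

$$e'_{t+1}=\partial_xF(y_t,a_t)\,e'_t+O(|e_t|^2).\tag{1}$$

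### B.2 Proof of Proposition 4.1

All maps $F_w$ share one Lipschitz constant. So rounding each step to a grid of mesh $h$ changes the trajectory by $O(Th)$.

Take $h=c/T^2$ with $c$ a small constant. The grid has polynomially many points within distance 1 of $K$. Tabulate each rounded step, sending exits to a dummy state, and compose the tables by parallel prefix. This gives a guess with $\max_t|e_t|=O(c/T)$.

By (1), $\max_t|e'_t|\le CT\max_t|e_t|^2$. Thus $O(\log n)$ Newton steps reach accuracy $2^{-n}$. ∎

### B.3 Proof of Proposition 4.2

Choose a large integer $\Lambda$. Extend $f$ to a bijection of $\mathbb R$ with $f(x+\Lambda)=f(x)\pm\Lambda$, taking $f'$ continuous, nonzero, and piecewise linear between translates of $K$. Then $\log|f'|$ is bounded and Lipschitz. Trajectories extend both forward and backward in time. A trajectory that lies between two others at one time does so at all times.

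**Reference trajectories.** Let $h=1/(C_0T)$ for a large integer $C_0$. On a time interval $J$, call a trajectory a *reference* if it lies in $h\mathbb Z$ at some time in $J$. Up to shifts by $\Lambda$, there are $O(T^2)$ references.

Let $x$ be any trajectory on $J$. Let $z$ be a reference adjacent to it, meaning that no reference lies strictly between them. No grid point can lie strictly between $x_t$ and $z_t$, since the trajectory through that point would be such a reference. Therefore $|x_t-z_t|\le h$ throughout $J$.

**Newton's method converges from $z$.** Let $\omega_t$ be proportional to $\prod_{s<t}|f'(x_s)|$, normalized so that $\max_J\omega_t=1$. Put $\|e\|=\max_J|e_t|/\omega_t$.

Along any sequence within $O(h)$ of $x$, products of values of $f'$ agree with those along $x$ up to a factor 2. By the mean value theorem, $|z_t-x_t|/\omega_t$ is therefore constant up to a factor 2. It is at most $h$ at a time where $\omega_t=1$. So $\|z-x\|\le2h$.

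For a guess with $\|e\|=O(h)$, solving (1) from either endpoint of $J$ gives

$$|e'_t|\le C\sum_{s\in J}\frac{\omega_t}{\omega_s}\,\omega_s^2\|e\|^2\le C'T\,\omega_t\|e\|^2 .$$

For large $C_0$ this is quadratic convergence. Hence, given the references on $J$, we can compute any trajectory on $J$ in $\mathsf{TC}$ from its value at either endpoint.

**Building the references.** On a one-step interval, evaluate $f$ and $f^{-1}$ on the grid. For a longer interval, split it into two halves sharing an endpoint. Extend the references of each half across the other half by the method above, all in parallel. There are $O(\log T)$ levels. Finally, compute the desired trajectory from $x_0$.

**Precision.** Every weight $\omega_t$ is at least $2^{-O(T)}$, and each level magnifies errors by at most $2^{O(T)}$. So $O(n+T\log T)$ fractional bits suffice. With rounded tables, we select the reference that appears nearest at the given endpoint. It is exponentially close to an adjacent one, so the guess still has $\|e\|\le3h$. ∎

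## C The Quadratic Recurrence Is $\mathsf P$-complete

**Theorem C.1.** *To each circuit one can assign numbers $c_0,\dots,c_{T-1}\in(-3,-1)$, with $T$ polynomial in the circuit size, such that the trajectory*

$$X_0=-1,\qquad X_{t+1}=X_t^2+c_t$$

*stays in $[-2,2]$. It ends within $1/100$ of $+1$ if the circuit is true, and within $1/100$ of $-1$ otherwise. The $c_t$ can be computed to any polynomial number of bits in $\mathsf{TC}$.*

All implied constants in this appendix are absolute.

### C.1 A circuit in the digits of one number

CVP is $\mathsf P$-complete for topologically ordered NOR circuits (Greenlaw et al., 1995). Let there be $n$ gates, each with at most two distinct earlier gates as inputs. A gate with no inputs is true. We pad so that $n$ is large, and arrange that the only input of gate $n$ is the circuit's output. Set

$$m=n+1,\qquad L=3m,\qquad M=L^3,\qquad R=L^5,\qquad \varepsilon=4^{-R}.$$

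Let $y_i^{(j)}\in\{0,1,2\}$ count the true inputs of gate $i$ among gates $1,\dots,j-1$. Write $y_j=y_j^{(j)}$. Gate $j$ is true exactly when $y_j=0$, and $y_n$ is the value of the circuit. Define

$$u_j=\sum_{i\ge j}y_i^{(j)}\varepsilon^{\,i-j},\qquad \tau_j=\sum_{i:\ j\text{ feeds }i}\varepsilon^{\,i-j-1}.$$

Then $u_1=0$, $|u_j-y_j|\le3\varepsilon$, and

$$u_{j+1}=\frac{u_j-y_j}{\varepsilon}+\tau_j\,\mathbf 1[y_j=0].\tag{2}$$

The numbers $\tau_j\in[0,2]$ depend only on the wiring. We will carry out (2) without knowing $y_j$.

### C.2 One round of the recurrence

Let $\beta=2\pi\cdot4^{-M}$, and encode a number $u$ by the state

$$E(u)=2\cos(2\pi/3+\beta u).$$

A *double step with control $\xi$* is the map $X\mapsto(X^2-2)^2-2+\xi$. With $\xi=0$, it takes $E(u)$ to $E(4u)$.

A *round* consists of $R$ double steps. For $i\le L$, the $i$th has control $\xi_i=-2b_is_i$, where $b_i=4^i\beta$ and $s_i$ is a parameter. The other controls are zero.

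The $i$th double step takes $E(4^{i-1}u)$ to $E(4^i\varphi_i(u))$, where $\varphi_i$ is defined by

$$g_i(\varphi_i(u))=g_i(u)+s_i,\qquad g_i(u)=-E(4^iu)/(2b_i).$$

On the complex disc $|u|\le6$, the derivative $g_i'(u)=\cos(\pi/6+b_iu)$ is within $1/10$ of $\sqrt3/2$. So $\varphi_i$ is jointly holomorphic for $|u|\le5$ and $|s_i|\le1/10$. It satisfies $|\varphi_i(u)-u|\le2|s_i|$, and it is real for real arguments.

Consequently $\Phi_s=\varphi_L\circ\dots\circ\varphi_1$ is jointly holomorphic for $|u|\le4$ and $\|s\|_\infty\le1/(10L)$. There $|\Phi_s(u)-u|\le1$, and the part of $\Phi_s(u)-u$ that is linear in $s$ is

$$h_s(u)=\sum_{i=1}^Ls_i\sec(\pi/6+b_iu).\tag{3}$$

The whole round takes $E(u)$ to $E(\Phi_s(u)/\varepsilon)$. Since $\beta/\varepsilon\in2\pi\mathbb Z$, this equals

$$E\big((\Phi_s(u)-y)/\varepsilon\big)\quad\text{for every integer }y.\tag{4}$$

### C.3 Conditional addition

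**Lemma C.2.** *For each $\tau\in[0,2]$ there is a real vector $s$, with $\|s\|_\infty\le\sqrt\varepsilon$, such that*

$$\big|\Phi_s(u)-u-\varepsilon\tau\,\mathbf 1[y=0]\big|\le2(20\varepsilon)^m$$

*whenever $y\in\{0,1,2\}$ and $|u-y|\le4\varepsilon$. It can be computed from $\tau$ to any polynomial number of bits in $\mathsf{TC}$.*

*Proof.* **Interpolation.** Take the $L$ nodes $y+k\varepsilon/m$, for $y\in\{0,1,2\}$ and $0\le k<m$. Let $Q$ be the monic polynomial with these roots. Let $\Omega$ be the union of the three discs $|u-y|\le1/3$.

For $h$ holomorphic near $\Omega$, the polynomial of degree less than $L$ agreeing with $h$ at the nodes is

$$\mathcal Ih(u)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{h(z)}{Q(z)}\,\frac{Q(z)-Q(u)}{z-u}\,dz .$$

We measure vectors in the maximum norm, and polynomials by their largest coefficient. Since $|Q|\ge4^{-L}$ on $\partial\Omega$,

$$\|\mathcal Ih\|\le2^{O(L)}\sup_\Omega|h|.\tag{5}$$

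This bound does not depend on $\varepsilon$.

Let $\chi$ equal $\varepsilon\tau$ on the disc about $0$ and vanish on the other two discs. We solve the $L$ equations in $L$ unknowns

$$\Psi(s):=\mathcal I(\Phi_s-\mathrm{id})=\mathcal I\chi .\tag{6}$$

**The linearization is invertible.** Write $\sec(\pi/6+z)=\sum_k\alpha_kz^k$. The nearest pole is at $\pi/3>1$, so $\alpha_k=O(1)$.

For a lower bound, $\sec^{(k)}\theta=\sec\theta\,P_k(\tan\theta)$, where $P_0=1$ and $P_{k+1}=(1+t^2)P_k'+tP_k$. By induction, $P_k$ has nonnegative coefficients and leading term $k!\,t^k$. Hence $\alpha_k\ge3^{-k/2}$.

Put $b=b_L$. Let $Vs$ be the Taylor polynomial of $h_s$ of degree less than $L$. By (3), its $k$th coefficient is

$$\alpha_k\,b^k\sum_{i=1}^Ls_i\,4^{(i-L)k}.$$

The Vandermonde matrix here has nodes $4^{i-L}\in(0,1]$, separated by at least $4^{-L}$. By Lagrange's formula its inverse has norm $2^{O(L^2)}$. Thus

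$$\|V^{-1}\|\le2^{O(L^2)}b^{-(L-1)} .$$

On $\Omega$, the Taylor remainder of $h_s$ is $O(L(3b)^L\|s\|)$. By (5), $\|D\Psi(0)-V\|\le2^{O(L)}b^L$.

The product of these two bounds is $2^{O(L^2)}b$. This is less than $1/2$, because $b=2\pi\cdot4^{L-L^3}$. Therefore

$$\|D\Psi(0)^{-1}\|\le2^{O(L^4)}.$$

**Solving the equations.** We have $\Psi(0)=0$ and $\|\mathcal I\chi\|\le2^{O(L)}\varepsilon$. By (5) and Cauchy's estimates, $D\Psi$ is $2^{O(L)}$-Lipschitz on $\|s\|\le1/(20L)$. Since $\varepsilon=4^{-L^5}$,

$$\|D\Psi(0)^{-1}\|^2\cdot\operatorname{Lip}(D\Psi)\cdot\|\mathcal I\chi\|=o(1).$$

By the Newton–Kantorovich theorem, Newton's method from $s=0$ converges quadratically to a real solution of (6). This solution has $\|s\|\le2^{O(L^4)}\varepsilon\le\sqrt\varepsilon$.

**The error.** On each disc of $\Omega$, the function $\Phi_s-\mathrm{id}-\chi$ is bounded by 2 and vanishes at $m$ nodes. Those nodes are at distance at least $1/4$ from the boundary of the disc, and at most $5\varepsilon$ from $u$. Dividing by the $m$ linear factors and applying the maximum principle gives the stated bound.

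**Parallel computation.** System (6) is equivalent to requiring $\Phi_s(u)=u+\chi(u)$ at the nodes. The two systems differ by a linear change of equations with condition number $2^{\mathrm{poly}(L)}$, and they have the same Newton iterates.

To evaluate $\Phi_s$ at a node, run $2L$ steps of the quadratic recurrence and take an arccosine. These steps stay in $[-3/2,-1/2]$, where squaring is monotone. So Proposition 4.2 computes all of them in $\mathsf{TC}$. The derivatives with respect to $s$ are obtained from products along the same trajectory.

Each Newton iteration is therefore in $\mathsf{TC}$. Logarithmically many iterations, at polynomial precision, suffice. ∎

### C.4 Proof of Theorem C.1

Run $n-1$ rounds, choosing the controls of round $j$ by Lemma C.2 with $\tau=\tau_j$. These depend only on the wiring, so the controls of all rounds are computed simultaneously. Every $c_t$ equals $-2+O(\sqrt\varepsilon)$.

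The initial state is $E(0)=-1$. Suppose that round $j$ starts at $E(\tilde u_j)$, with $|\tilde u_j-u_j|\le\varepsilon$. Then $|\tilde u_j-y_j|\le4\varepsilon$. By (2), (4) and the lemma, the round ends at $E(\tilde u_{j+1})$, where

$$|\tilde u_{j+1}-u_{j+1}|\le\varepsilon^{-1}\big(|\tilde u_j-u_j|+2(20\varepsilon)^m\big).$$

All errors are thus at most $2n(20\varepsilon)^{n+1}\varepsilon^{-(n-1)}\le\varepsilon$, which closes the induction. Every state is twice the cosine of a real angle, so it lies in $[-2,2]$.

Finally, apply $2M-1$ single steps with $c_t=-2$. The state becomes $2\cos(4\pi/3+\pi\tilde u_n)$. This is $-1+O(\varepsilon)$ if $y_n=0$, and $1+O(\varepsilon)$ if $y_n=1$. ∎

## D Proof of the Stretch-and-Fold Criterion

We reproduce the trajectory of Theorem C.1 very close to $p$. Implied constants depend only on the recurrence and its two loops. By padding, $T$ is large.

**Coordinates.** Replacing $u$ by $uu$, we may assume $\lambda>1$. Center coordinates at $p$, and write $z=(x,y)$ along the unstable eigenvector and $H$. The stable and unstable manifolds have the forms

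$$x=q(y)+O(|y|^3),\qquad y=x^2r+O(|x|^3),$$

where $q$ is a quadratic form and $r$ is a vector. Invariance determines $q$ and $r$ through linear systems that are nonsingular by (S). So both are effective.

Replace $(x,y)$ by $(x-q(y),\,y-x^2r)$, and rescale $x$ by the effective constant that makes the quadratic coefficient in (F) equal to 1. With $\|B\|\le1/\lambda$, we obtain

$$S(x,y)=\Big(\lambda x\,(1+O(|z|))+O(|y|^3),\ \ By+O(|y||z|+|x|^3)\Big),\tag{7}$$

$$G(x,y)=\Big(x^2+O(|y|+|x|^3),\ \ O(|z|)\Big).\tag{8}$$

By (C), changing one input coordinate of $u$ by $\zeta$ adds

$$\big(\nu\zeta+O(|\zeta||z|+\zeta^2),\ O(|\zeta|)\big)$$

to $S(z)$, where $\nu\ne0$ is effective.

**Scales.** Choose an integer $J=O(T)$ such that $\eta:=\lambda^{-J}\le100^{-T}$. Set

$$\delta_t=\eta^{\,T+1-t},\qquad k_t=J(T+2-t).$$

Then $\lambda^{k_t}\delta_t^2=\delta_{t+1}$, $\delta_t=\eta\,\delta_{t+1}$, and $k_t\eta\le\sqrt\eta$. Letting the scale grow with $t$ is what allows equality in (S), and hence area-preserving systems.

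**One stage.** Stage $t$ applies $G$, then $S$ with the change $\zeta=\lambda\delta_t^2c_t/\nu$, and then $k_t-1$ further copies of $S$. We claim that the stage starts with

$$x=\delta_t\tilde X_t,\qquad|\tilde X_t|\le3,\qquad|y|\le\sqrt\eta\,\delta_t^2.\tag{9}$$

For $t=0$, take the initial state $(-\delta_0,0)$.

Assume (9), and let $z_i=(x_i,y_i)$ be the state after the $i$th copy of $S$ in the stage. By (7) and (8),

$$x_1=\lambda\delta_t^2\big(\tilde X_t^2+c_t+O(\sqrt\eta)\big),\qquad|y_1|=O(\delta_t).$$

Fix a large constant $C$. As long as $|x_i|\le20\lambda^i\delta_t^2$ and $|y_i|\le C\delta_t$, we have $|z_i|=O(\eta)$. The factors $1+O(|z_i|)$ in (7) then multiply to $1+O(\sqrt\eta)$. Summing the cubic terms as geometric series gives

$$x_i=\lambda^i\delta_t^2\big(\tilde X_t^2+c_t+O(\sqrt\eta)\big),\qquad |y_i|=O\big(\lambda^{-i}\delta_t+(\lambda^i\delta_t^2)^3\big).$$

For small $\eta$, the constant in the second estimate does not depend on $C$. Moreover $|\tilde X_t^2+c_t|\le12$ and $(\lambda^i\delta_t^2)^3\le\delta_{t+1}^3\le\eta\delta_t$. So the two assumed bounds persist through $i=k_t$.

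At the end of the stage,

$$\tilde X_{t+1}=\tilde X_t^2+c_t+O(\sqrt\eta),\qquad |y|=O\big(\delta_t^3/\delta_{t+1}+\delta_{t+1}^3\big)=O(\eta\,\delta_{t+1}^2).$$

Hence $|\tilde X_{t+1}-X_{t+1}|\le5|\tilde X_t-X_t|+O(10^{-T})$. All these errors are $O(2^{-T})$, which proves (9) for $t+1$.

**Readout.** After stage $T-1$, we have $x=\eta\tilde X_T$ and $|y|\le\eta^2$. Apply $J-J_0$ more copies of $S$, where $J_0$ is a large constant.

By (7), the inequality $|y|\le|x|$ persists, and each copy multiplies $x$ by $\lambda(1+O(|x|))$. The values of $|x|$ sum to $O(\lambda^{-J_0})$. So the final value of $\lambda^{J_0}x$ is within $1/4$ of $\pm1$, with the sign given by the circuit.

Undoing the quadratic change of coordinates alters $x$ by $O(\lambda^{-2J_0})$. A fixed multiple of the original linear coordinate therefore serves as $\ell$.

The word has length $O(T^3)$, and its entries are computable in $\mathsf{TC}$. Its states and inputs stay near those of the two loops, hence in $K$ and $A$. Each step has a bounded Lipschitz constant, so rounding all data to $O(T^3)$ bits has negligible effect. This proves Theorem 2.3. ∎

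## E Proofs of the Applications

### E.1 One neuron (Theorem 3.1)

Part (a) follows from Proposition 4.2 when $f'$ has no zero. When $|f'|\le1$, extend $f$ linearly outside $K$ and use Proposition 4.1.

For (b), let $f'(c)=0$, and choose an interior rational $p$ with $|f'(p)|>1$. The loops

$$u=(p-f(p)),\qquad w=(c-f(p),\ p-f(c))$$

satisfy Definition 2.2. It remains to obtain a finite vocabulary.

**Building blocks.** Write the state as a center $x$ plus a deviation $v$. The input $x'-f(x)$ changes the center to $x'$, and acts on the deviation by

$$f_x(v)=f(x+v)-f(x).$$

So finitely many tokens suffice to compose finitely many maps $f_x$ in any order, and to insert finitely many fixed translations between them.

For every effective $\nu\neq0$, some composition $N_\nu$ with effective centers fixes 0 with slope $\nu$. Indeed, for large $j$ choose $x$ near $c$ with $f'(x)=\nu/f'(p)^j$, and take $N_\nu=f_p^j\circ f_x$.

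Put $S=N_2$ and $C=N_{1/2}$. By Koenigs' theorem, the limits

$$\phi(v)=\lim_k2^kC^k(v),\qquad\psi(v)=\lim_kS^k(2^{-k}v)$$

converge geometrically near 0. They are analytic, tangent to the identity, and linearize $C$ and $S$. Their values are computable in $\mathsf{TC}$ by Proposition 4.2, and their derivatives by finite differences.

**Small translations from fixed tokens.** As $x\to c$, the second derivatives at 0 of $S\circ f_x$ and $f_x\circ S$ tend to $2f''(c)$ and $4f''(c)$. The two maps have equal slopes. Fix a rational $x\ne c$ near $c$, and normalize both slopes to 1 with the same $N_\nu$. The results have different second derivatives. So at least one of them, say $U$, satisfies

$$\psi^{-1}\circ U\circ\phi^{-1}(v)=v+\gamma v^2+O(v^3),\qquad\gamma\ne0 .$$

It follows that

$$S^k\circ U\circ C^k(v)=\psi\big(\phi(v)+\gamma2^{-k}\phi(v)^2+O(4^{-k})\big).$$

Fix a small rational $v_0\neq0$, let $\nu=1/(\psi\circ\phi)'(v_0)$, and define

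$$V_k(v)=N_\nu\Big(S^k\circ U\circ C^k(v_0+v)-\psi(\phi(v_0))\Big).$$

This uses $O(k)$ tokens from a fixed finite set. It satisfies

$$V_k(v)=v+\rho\,2^{-k}+O(v^2+4^{-k}),\qquad\rho=\gamma\,\phi(v_0)^2/\phi'(v_0)\ne0.$$

**Simulation.** Encode $X$ by $v=-\rho2^{-J}X$, with $J=4T$. For bounded $X$, two operations are available, each with error $O(2^{-J})$ in $X$:

- $V_{J+i}$ subtracts $2^{-i}$ from $X$, for $-1\le i\le J$.
- $S^J\circ N_{-2/(\rho f''(c))}\circ f_c$ squares $X$.

Starting from $X=0$, apply $V_J$ to obtain $X_0=-1$. For each $t$, square and then subtract the binary digits of an approximation to $-c_t\in(1,3)$. This follows the trajectory of Theorem C.1 with total error $O(5^TJ2^{-J})=o(1)$. Finish with $S^{J-J_0}$, as in Appendix D. ∎

### E.2 Recurrent networks (Theorem 3.2)

If the products are bounded, Proposition 4.1 applies. Suppose that they are unbounded.

Additive inputs let us prescribe any sequence of centers $c\in\mathbb R^d$. Deviations then evolve by

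$$v\mapsto W\big(\tanh(c+v)-\tanh c\big).$$

Call a neuron *on* when its center is $0$, and *off* when its center is a large rational $\Theta$. As $\Theta\to\infty$, the contribution of an off neuron tends to zero locally, together with all its derivatives. We first construct the loops in this limit. Let $p$ be the center with only neuron 1 on.

**Stretch.** Each entry of $P=WD_k\cdots WD_1$ is multilinear in the entries of the $D$'s. So entries $P_{ij}$ are unbounded already for diagonal matrices with entries in $\{0,1\}$. Choose one for which $\lambda=W_{1i}P_{ij}W_{j1}$ has modulus greater than 1.

Turn on, in succession: neuron 1 alone, neuron $j$ alone, the neurons selected by $D_2,\dots,D_k$, and neuron $i$ alone. Then return to $p$.

The limiting map depends only on $v_1$. Its derivative has rank one, with nonzero eigenvalue $\lambda$, and its stable manifold is $\{v_1=0\}$. This gives (S). Condition (C) holds because the last input is additive.

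**Fold.** There are indices $i,j,k,l$, unrelated to those above, for which $W_{ik}W_{kj}$ and $W_{il}W_{lj}$ have opposite signs. Otherwise, taking $j=l=1$ would give $\operatorname{sign}W_{ik}=\operatorname{sign}(W_{11}W_{i1}W_{k1})$ for all $i,k$, which is an excluded pattern.

Use, in succession: neuron 1 alone, neuron $j$ alone, neurons $k$ and $l$ at centers $\beta$ and $\beta'$, and neuron $i$ alone. Then return to $p$. The first coordinate of the limiting map is $W_{1i}\tanh h(s)$, where $s=\tanh(W_{j1}\tanh v_1)$ and

$$h(s)=W_{ik}\big[\tanh(\beta+W_{kj}s)-\tanh\beta\big]+W_{il}\big[\tanh(\beta'+W_{lj}s)-\tanh\beta'\big].$$

For a large rational $\beta'$, the opposite signs let us choose $\beta\ne0$ with $h'(0)=0$. Then

$$h''(0)=-2W_{ik}W_{kj}\operatorname{sech}^2\!\beta\ \big(W_{kj}\tanh\beta-W_{lj}\tanh\beta'\big).$$

Reversing the sign of $\beta'$ if necessary makes this nonzero. This gives (F). Since $\beta\ne0$, the zero of $h'(0)$ is also simple as a function of $\beta$.

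**Finite $\Theta$.** Conditions (S) and (C) persist for large $\Theta$. The 2-jets of the invariant manifolds converge, because they solve nonsingular equations. So the linear coefficient in (F) has a simple zero near $\beta$, and the quadratic coefficient is nonzero there. This zero is effective, and Theorem 2.3 applies. ∎

### E.3 Homoclinic tangencies (Theorem 3.3)

We use one standard fact about a hyperbolic fixed point (Palis & Takens, 1993). Graphs sufficiently $C^2$-close to its local unstable manifold remain $C^2$-close under all forward graph transforms. The same holds backward for the local stable manifold. Both manifolds vary continuously in $C^2$ under small $C^3$ changes of the map.

Let $w_0$ be the given word, and let $\psi,\phi$ be as in (F). Append many copies of $a_*$ to $w_0$. By controllability, some input coordinate $\zeta$ then moves the endpoint transversally to the stable manifold. Put

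$$g(s,\zeta)=\phi\big(F_{w_0(\zeta)}(\psi(s))\big).$$

At the tangency $(s_0,0)$,

$$g=g_s=0,\qquad g_{ss}\ne0,\qquad g_\zeta\ne0.\tag{10}$$

The map $(g,g_s)$ has a nonsingular Jacobian there. Hence **the tangency persists**, after adjusting $\zeta$, under small $C^3$ changes of $F$ and small changes of $a_*$.

**Closing the trajectory.** Solve $g(s,\zeta(s))=0$ near $s_0$. Then $\zeta'(s_0)=0$, so $g_s(s,\zeta(s))$ changes sign at $s_0$.

For large $N$, the $N$th local preimage of $\psi(s)$ and the $N$th image of $F_{w_0(\zeta(s))}(\psi(s))$ are both near $p$. Controllability gives $d$-letter words that steer $p$ to the first point, and the second point to $p$. These words are analytic in $s$, and tend to $(a_*,\dots,a_*)$ as $N\to\infty$. Concatenation gives a word $w_{N,s}$ that takes $p$ to $p$.

Consider the image of the unstable curve under the part of this word before $w_0$. It passes through $\psi(s)$ and converges in $C^2$ to the unstable curve, uniformly in $s$. Likewise, the preimage of the stable manifold under the part after $w_0$ converges to the stable manifold.

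So on a small fixed interval about $s_0$, and for large $N$, the linear coefficient in (F) changes sign. Wherever it vanishes, the quadratic coefficient is nonzero. By analyticity, there is an isolated zero at which it changes sign. Call the corresponding word $w$.

**Effectivity.** The point $p$ is a nondegenerate fixed point, so it is effective. By controllability, the words near $w$ that fix $p$ form an analytic manifold. On it, $d$ coordinates are effective functions of the remaining, free coordinates.

Choose two nearby rational values of the free coordinates at which the linear coefficient has opposite signs. On the segment between them it has an isolated zero, which is effective by Appendix B.1. The quadratic coefficient is still nonzero there. This gives (F).

Finally, (C) holds, since otherwise all linearized controls would stay in the invariant hyperplane $H$. ∎

### E.4 The examples (Corollary 3.4)

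**(a)** Arai & Mischaikow (2006) prove that this Hénon family has a generic, hence quadratic, homoclinic tangency of a saddle fixed point at a parameter $a_*\approx1.39242$. The Jacobian determinant has modulus $0.3$, so (S) holds. Two successive inputs move the state in independent directions, so the saddle is linearly controllable. By the persistence noted after (10), we may replace $a_*$ with a nearby rational. Theorem 3.3 applies.

**(b)** First consider the time-one map of $\ddot\theta=\sin\theta+a$. It preserves area, and the upright position is a linearly controllable saddle. The unforced separatrix is $\theta_0(t)=4\arctan e^t$. Away from the saddle, the energy $\omega^2/2+\cos\theta-1$ is a regular equation for it.

Start on the separatrix at phase $s$. Apply torques $a_0,a_1,a_2$ on three successive unit intervals, and zero torque before and afterwards. The energy changes at rate $a\omega$. Its final value is therefore, in $C^2$ locally in $s$,

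$$\sum_{j=0}^2a_j\,\mu(s+j)+O(|a|^2),\qquad\mu(s)=\theta_0(s+1)-\theta_0(s)>0 .$$

This is the usual Melnikov calculation.

Distinct translates of the integrable function $\mu$ are linearly independent, as the Fourier transform shows. They are analytic, so their Wronskian is nonzero at some $s_0$. Thus some combination of the three translates has a zero of order exactly two at $s_0$. Scale these torques by a small factor, so that they lie strictly within the torque bound. Since $\mu(s_0)>0$, the implicit function theorem adjusts $a_0$ to give an exact quadratic tangency.

As $m\to\infty$, the map given by $m$ simulator steps at constant torque converges in $C^3$ to the time-one map. It is analytic, effective and area-preserving, so (S) still holds. Controllability and the tangency persist, and Theorem 3.3 applies. Repeating each input $m$ times gives the claim for single simulator steps. ∎
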